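# ON THE MEAN SQUARE INEFFICIENCY OF EMPIRICAL THRESHOLDS AND ISOTONIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Consider $n$ independent examples, each consisting of a continuously distributed real instance and a binary label whose conditional probability is nondecreasing. The threshold with the fewest training errors is a nonparametric maximum likelihood estimator, and in regular cases its limit law is Chernoff's distribution. We show that it is not efficient. Delete a small fixed fraction of the sample at random, recompute the threshold, and average. Up to a remainder of order $n^{-2}$, this multiplies the mean squared error on the quantile scale by at most an absolute constant smaller than one, for every $n$ and every distribution in the model. A second order average improves isotonic regression in the same way. Under a moment and a variance condition, it does so at every point where the regression function varies little over a fixed number of neighboring observations on each side. We also treat multivariate cube root estimators whose risk grows quadratically, with a factor that depends on the class. The exponent in the tail of Chernoff's distribution, on the other hand, cannot be improved by any estimator with uniformly comparable risk.

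*AMS subject classifications:* 62G05, 62G20, 62C15.

*Keywords and phrases:* admissibility; Chernoff's distribution; cube root asymptotics; isotonic regression; subsampling; threshold.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and distributed as $(X,Y)$, with instance $X\in\mathbb R$ and label $Y\in\{-1,1\}$. The rule $h_a(x)=2\cdot 1\{x\ge a\}-1$ has prediction error $L(a)$ and training error $L_n(a)$. Write $G$ for the distribution function of $X$, and $F_0(x)=P(Y=1\mid X=x)$.

The *monotone model* consists of all distributions with $G$ continuous and $F_0$ nondecreasing. A *Bayes threshold* is any $a_0\in[-\infty,\infty]$ with $F_0\le\frac12$ on its left and $F_0\ge\frac12$ on its right. We call a distribution in the model *regular* if $F_0(a_0)=\frac12$ and if $F_0$ and $G$ have positive derivatives $f_0$ and $g$ at $a_0$.

Mohammadi and van de Geer (2003) identified the minimizer $\hat a_n$ of $L_n$ as a nonparametric maximum likelihood estimator. For regular distributions they proved that

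$$(nf_0^2g)^{1/3}(\hat a_n-a_0)\xrightarrow{\mathcal L}Z=\arg\min_s\,[s^2+W(s)],\tag{1.1}$$

where $W$ is two-sided Brownian motion. They regard the slow rate as the cost of giving up a parametric model. In a smooth parametric model, maximum likelihood is optimal down to the constant: it can be beaten at a point, but not uniformly over a neighborhood. Our question is whether (1.1) is optimal in this sense.

The known optimality results leave a constant factor open. Merkl and Mohammadi (2007) prove that the rate in (1.1) is the right one. Cator (2011) shows that monotone least squares adapts to the best pointwise rate. Chatterjee (2014) and Kur, Putterman and Rakhlin (2023) prove that least squares over convex classes is admissible up to a constant.

The known improvements concern a fixed smooth distribution. They use smoothing (Horowitz, 1992), or averaging over resamples (Breiman, 1996; Bühlmann and Yu, 2002). Banerjee, Durot and Sen (2019) show that averaging isotonic estimators over many disjoint subsamples is superefficient: the gain at a fixed function is paid for by a diverging maximal risk nearby.

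We show that a fixed part of the gain can be had uniformly. In Section 2, a single estimator improves the mean squared error of $\hat a_n$ by an absolute factor throughout the monotone model, up to a remainder $O(n^{-2})$. Consequently, no choice of neighborhoods in this model makes (1.1) a local minimax bound for squared error. Section 3 gives the corresponding result for isotonic regression, at points where the regression function is not too steep. Section 4 treats separating hyperplanes and other multivariate problems under quadratic growth conditions. Section 5 collects the conclusions, and all proofs are deferred to the appendix.

The mechanism is simple. Deleting a fraction $t$ of the data raises the risk by a relative amount $O(t)$. With probability of order $\sqrt t$, however, it makes the minimizer jump to a competing local minimum, and averaging removes the variance of these jumps. That nonsmooth estimators are inadmissible is a classical theme in finite-dimensional exponential families (Sacks, 1963; Shao and Strawderman, 1996). The point here is that the improvement is a fixed fraction of the risk over a whole nonparametric model.

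A *$p$-subsample* retains each example independently with probability $p$. We write $\mathbf E^*$ for expectation over subsamples given the data, and $\mathbf P$, $\mathbf E$ for overall probability and expectation. The positive constants $c$ and $C$ may change from line to line.

## 2. The averaged threshold

### 2.1. A uniform improvement

Let $X_{(1)}<\dots<X_{(n)}$ be the order statistics, and put $X_{(n+1)}=\infty$. Take $\hat a_n$ to be the smallest minimizer of $L_n$ among these points. The same rule, applied to a $p$-subsample, returns a point $X_{(k^*)}$. Define

$$\tilde a_n=X_{(\lceil \mathbf E^*k^*\rceil)}.\tag{2.1}$$

The risk of an estimator $\check a_n$ is

$$R_n(\check a_n)=\mathbf E\big(G(\check a_n)-G(a_0)\big)^2 .$$

Here $|G(a)-G(a_0)|$ is the probability that $h_a$ and $h_{a_0}$ disagree. At a regular distribution, $R_n(\hat a_n)$ is of order $n^{-2/3}$.

**Theorem 2.1.** *There are absolute constants $p_0<1$ and $c_0>0$ with the following property. For each $p\in[p_0,1)$ there is a constant $C_p$ such that*

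$$R_n(\tilde a_n)\le\big(1-c_0\sqrt{1-p}\,\big)R_n(\hat a_n)+\frac{C_p}{n^2}\tag{2.2}$$

*for every $n$, every distribution in the monotone model, and every Bayes threshold $a_0$.*

The function $F_0$ may depend on $n$, have jumps or flat parts, and behave differently on the two sides of $a_0$. The remainder matters only when $\hat a_n$ already locates $a_0$ to within a bounded number of observations.

**Corollary 2.1.** (i) *There is an absolute $\gamma>0$ such that, for any subsets $\mathcal P_n$ of the monotone model with $n^2\sup_{\mathcal P_n}R_n(\hat a_n)\to\infty$,*

$$\limsup_{n\to\infty}\ \frac{\inf_{\check a_n}\sup_{\mathcal P_n}R_n(\check a_n)}{\sup_{\mathcal P_n}R_n(\hat a_n)}\le1-\gamma .$$

(ii) *At a regular distribution, for any $p\in(0,1)$,*

$$(nf_0^2g)^{1/3}(\tilde a_n-a_0)\xrightarrow{\mathcal L}Z_p=\mathbf E\Big(\arg\min_s\big[s^2+W(s)+\sqrt{1/p-1}\,W'(s)\big]\,\Big|\,W\Big),$$

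*where $W'$ is an independent copy of $W$. Moreover, $\mathbf EZ_p^2\le p^{1/3}\mathbf EZ^2$.*

Part (ii) is the familiar gain at a fixed distribution, and it suggests taking $p$ small. Uniformity is then lost.

**Example 2.1.** Let $G$ be uniform on $[0,1]$, and let $2F_0-1\equiv\epsilon_n$ with $n^{-1/2}\ll\epsilon_n\ll1$, so that $a_0=0$. By the proof of Theorem 2.1, $n\epsilon_n^2G(\hat a_n)$ converges, with its moments, to the minimizer $T$ of $s+W(s)$ over $s\ge0$. This variable is the product of a uniform variable and an independent $\chi^2_1$ variable. Hence $\mathbf ET=\frac12$ and $\mathbf ET^2=1$. For a $p$-subsample the limit is distributed as $T/p$. The bias alone therefore gives $\liminf R_n(\tilde a_n)/R_n(\hat a_n)\ge1/(4p^2)$, which exceeds one for $p<\frac12$.

### 2.2. The limit problem

Two lemmas on Gaussian processes lie behind Theorem 2.1. We state the first in any dimension, for use in Section 4.

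Let $W$ be a continuous centered Gaussian process on $\mathbb R^d$ with $W(0)=0$ and

$$|s-t|/K\le\rho(s,t)^2:=\mathbf E(W(s)-W(t))^2\le K|s-t|.\tag{2.3}$$

Let $M:\mathbb R^d\to[0,\infty]$ be lower semicontinuous, and continuous on $\{M<\infty\}$, with

$$M(0)=0,\qquad M(s)\ge(|s|-1)/K,\qquad M(e)\le K\ \text{ for some unit vector }e.\tag{2.4}$$

For $0\le\tau\le\frac12$, put $T_\tau=\arg\min(M+e^\tau W)$. Passing to a $p$-subsample corresponds to $e^{-2\tau}=p$.

**Lemma 2.1.** *Let $W'$ be an independent copy of $W$, and let $T'_\tau$ minimize $M+e^\tau(W\cos\theta+W'\sin\theta)$, where $0<\theta\le\pi/2$. Then $\mathbf E|T_\tau-T_\tau'|^2\ge c\,\theta$, with $c$ depending only on $d$ and $K$.*

For a Lipschitz function of the noise, this expectation would be $O(\theta^2)$.

By a *drift* we mean a nondecreasing $\mu:\mathbb R\to[-\infty,\infty]$ that is nonpositive on $(-\infty,0)$ and nonnegative on $(0,\infty)$. Given a drift, we take $M(s)=\int_0^s\mu$ and let $W$ be Brownian motion. The next lemma does not require (2.4).

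**Lemma 2.2.** *Let $\mu$ be a drift with $\mu(-\infty)<0<\mu(\infty)$, let $A$ be a Borel set, and put $\phi(\tau)=\mathbf P(T_\tau\in A)$. Then $|\phi'|+|\phi''|\le C(\sup\phi)^{1/3}$ on $[0,\frac12]$, with $C$ absolute.*

### 2.3. What cannot be improved

Chernoff's distribution satisfies $\log\mathbf P(Z>r)\sim-\frac23r^3$ (Groeneboom, 1989). This exponent is optimal. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.2.** *Suppose that $R_n(\check a_n)\le K(R_n(\hat a_n)+n^{-2})$ for all $n$ throughout the monotone model, where $K\ge1$. Then, at every regular distribution and for every $r\ge0$,*

$$\liminf_{n\to\infty}\mathbf P\big((nf_0^2g)^{1/3}(\check a_n-a_0)>r\big)\ge1-\Phi\Big(\tfrac2{\sqrt3}\big(r+C\sqrt K\big)^{3/2}\Big),$$

*with $C$ absolute. The right side is $\exp(-(\frac23+o(1))r^3)$ as $r\to\infty$.*

In particular, a uniform improvement can only be by a bounded factor.

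For comparison, maximum likelihood is known to be inefficient for locating a jump of known shape in white noise. The Bayes estimator there has about $0.74$ times its risk (Ibragimov and Has'minskii, 1981; Rubin and Song, 1995). That estimator is built for one shape, whereas (2.1) uses no knowledge of the shape.

## 3. Estimating the regression function

In this section $Y$ may be real valued. We assume that $G$ is continuous and that $H_0(x)=E(Y\mid X=x)$ is nondecreasing. For a constant $K$ and a continuous function $v$, we assume further that

$$E(Y^4\mid X)\le K,\qquad \operatorname{var}(Y\mid X)=v(H_0(X)).\tag{3.1}$$

Labels satisfy (3.1) with $v(y)=1-y^2$. So does a bounded regression function with independent errors having a fourth moment, with $v$ constant.

Let $\hat H_n(x)$ be the isotonic least squares fit at the largest instance not exceeding $x$, and zero if there is none. For labels, $(1+\hat H_n)/2$ is the maximum likelihood estimator of $F_0$ at the instances. Its pointwise limit in regular cases is again Chernoff's distribution (Brunk, 1970).

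Unlike the threshold, $\hat H_n(x)$ is continuous in the responses. It has kinks rather than jumps, and the gain from smoothing them is smaller. We therefore cancel the first order cost of deleting data, by the device that Tukey (1977) calls twicing. With $\hat H^*_{n,q}$ the fit on a $q$-subsample, define

$$\tilde H_n(x)=2\,\mathbf E^*\hat H^*_{n,p}(x)-\mathbf E^*\hat H^*_{n,p^2}(x).\tag{3.2}$$

**Definition 3.1.** A point $x$ is *$m$-flat* at sample size $n$ if $v(H_0(x))\ge1/K$ and each of the sets

$$\{t<x:H_0(t)\ge H_0(x)-1/m\},\qquad\{t>x:H_0(t)\le H_0(x)+1/m\}$$

has probability at least $m/n$.

Fix $m$ and the distribution. Then a continuity point of $H_0$ in the interior of the support, with $v(H_0(x))\ge1/K$, is $m$-flat for all large $n$.

**Theorem 3.1.** *There are absolute constants $p_1<1$ and $c_1>0$ with the following property. For each $p\in[p_1,1)$ there is an $m=m(p,K,v)$ such that*

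$$\mathbf E\big(\tilde H_n(x)-H_0(x)\big)^2\le\big(1-c_1(1-p)^{3/2}\big)\,\mathbf E\big(\hat H_n(x)-H_0(x)\big)^2\tag{3.3}$$

*for every $n$, every distribution satisfying the assumptions of this section, and every $m$-flat point $x$.*

The inequality holds at each point separately. It does not trade errors between points, as Stein shrinkage does.

**Corollary 3.1.** *If in addition $v(H_0)\ge1/K$ everywhere, then, with $C=C(p,K,v)$,*

$$\mathbf E\int(\tilde H_n-H_0)^2dG\le\big(1-c_1(1-p)^{3/2}\big)\,\mathbf E\int(\hat H_n-H_0)^2dG+\frac Cn .$$

To describe the limit problem, let $\mathcal D'$ be the set of drifts with $|\mu|\le1$ on $(-1,1)$ and $|\mu|\ge1$ on at least one of $(-\infty,-1)$ and $(1,\infty)$. For $\mu\in\mathcal D'$ and $U=M+e^\tau W$, put

$$S_\tau=\inf_{b>0}\,\sup_{a<0}\frac{U(b)-U(a)}{b-a},$$

where $a$ and $b$ range over $\{M<\infty\}$. Let $\|\cdot\|$ be the $L_2$ norm of a function of $W$. The Ornstein–Uhlenbeck operator

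$$Q_\tau S(W)=\mathbf E\big(S(e^{-\tau}W+\sqrt{1-e^{-2\tau}}\,W')\mid W\big)$$

multiplies the Hermite component of degree $k$ by $e^{-k\tau}$.

**Lemma 3.1.** *For $\mu\in\mathcal D'$ and $0\le\tau\le\frac12$, with absolute constants:*

(a) $\|S_\tau\|\le C$ *and* $\|S_\tau-S_0\|\le C\tau$;

(b) *the second derivative of $\tau\mapsto\|S_\tau\|^2$ is bounded in absolute value by $C$;*

(c) $\|S_0-Q_\tau S_0\|^2\ge c\,\tau^{3/2}$ *for* $\tau\le1/625$.

## 4. Hyperplanes and other cube root estimators

Monotonicity is what makes the constants above absolute. The improvement itself also occurs in the setting of Kim and Pollard (1990).

Let $\Theta\subset\mathbb R^d$ be compact and convex. Let $\{\ell_a:a\in\Theta\}$ be a uniformly bounded VC subgraph class of loss functions, with the usual measurability properties. Put $L(a)=P\ell_a$. Let $\hat a_n$ be a measurable minimizer of the empirical loss, assumed to exist. In this section, $\tilde a_n$ is the $\mathbf E^*$-average of the minimizer on a $p$-subsample.

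Let $\mathcal P_K$ consist of the distributions $P$ with the following properties. There is a point $a_0$ whose ball of radius $1/K$ lies in $\Theta$. For all $\delta>0$ and all $a,b\in\Theta$ within distance $\delta$ of $a_0$,

$$L(a)-L(a_0)\ge|a-a_0|^2/K,\qquad|L(a)-L(b)|\le K\delta|a-b|,\tag{4.1}$$

$$|a-b|/K\le P(\ell_a-\ell_b)^2\le K|a-b|,\qquad P\sup_{|a-a_0|\le\delta}(\ell_a-\ell_{a_0})^2\le K\delta .\tag{4.2}$$

The function $L$ need not have a second derivative.

**Theorem 4.1.** *There are $p_2<1$ and $c_2>0$, depending only on $d$ and $K$, such that for each $p\in[p_2,1)$ and all sufficiently large $n$,*

$$\mathbf E|\tilde a_n-a_0|^2\le\big(1-c_2\sqrt{1-p}\,\big)\mathbf E|\hat a_n-a_0|^2\quad\text{for all }P\in\mathcal P_K.\tag{4.3}$$

*For those $P\in\mathcal P_K$ for which $L(a)-|a|^2/K$ is convex on the ball of radius $1/K$ about $a_0$, we also have*

$$\mathbf EL(\tilde a_n)-L(a_0)\le\big(1-c_2\sqrt{1-p}\,\big)\big(\mathbf EL(\hat a_n)-L(a_0)\big).\tag{4.4}$$

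**Example 4.1.** Take the misclassification loss of the rules $h_a(x)=2\cdot1\{a^Tx\le1\}-1$, with $\Theta\subset\{|a|\ge2\}$ and $a_0$ bounded away from the boundary of $\Theta$. Let $X$ take values in the unit ball. Suppose that its density and the ratio $(2F_0(x)-1)/(1-a_0^Tx)$ both lie between two positive constants there.

The set where $h_a\ne h_b$ has probability of order $|a-b|$. It lies in the slab $|1-a_0^Tx|\le\delta$, which has probability $O(\delta)$. This gives (4.2) and the second part of (4.1). The first part follows because a slab of width $c|a-a_0|$ carries at most half the probability of the set where $h_a\neq h_{a_0}$. Thus (4.3) holds without any continuity assumption on $F_0$.

**Example 4.2.** Consider thresholds with $G$ uniform on $[0,1]$, $a_0$ bounded away from the endpoints, and $F_0'$ between two positive constants. Then $L''=2F_0'$, so (4.4) applies.

Some restriction is needed for the prediction error. If $F_0\equiv\frac12\pm\epsilon_n$ with $n\epsilon_n^2\to0$, the two cases cannot be told apart. Every method then has expected excess errors adding up to $(2+o(1))\epsilon_n$.

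## 5. Conclusion

In the monotone model, the maximum likelihood threshold has the best tail exponent among estimators of uniformly comparable risk. Its mean squared error can nevertheless be reduced by a fixed fraction along every sequence of distributions for which it is of larger order than $n^{-2}$. The same holds for isotonic regression at $m$-flat points under (3.1), and for multivariate minimizers under (4.1) and (4.2).

We have not evaluated the constants, and the values given by our proofs would be small. We also do not claim that the averaged estimators are themselves efficient. The best uniform factor, and an estimator attaining it, remain unknown.

## APPENDIX

## Proofs

We abbreviate van der Vaart and Wellner (1996) by VW. Under (2.3), chaining on dyadic balls and Gaussian concentration give

$$|W(s)-W(t)|\le\Xi\,|s-t|^{1/4}(1+|s|+|t|)^{1/2},\qquad\mathbf P(\Xi>r)\le Ce^{-cr^2}.\tag{A.1}$$

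By (2.4), every $s$ with $M(s)+e^\tau W(s)\le0$ then satisfies

$$|s|\le C(1+\Xi)^4.\tag{A.2}$$

So $T_\tau$ exists. It is almost surely unique, since a continuous Gaussian process with nondegenerate increments on a $\sigma$-compact set has at most one minimizer (Kim and Pollard, 1990, Lemma 2.6).

The minimizer over a finite set $I\ni0$ also obeys (A.2). It converges to $T_\tau$ as $I$ increases to a dense subset of $\{M<\infty\}$. Moment inequalities may therefore be proved on finite sets.

**Proof of Lemma 2.1.** Absorb $e^\tau$ into $W$. Let $T(\theta)$ minimize $M+W\cos\theta+W'\sin\theta$, and put $T=T(0)$ and $\Delta=|T(\theta)-T|$.

We first use the rotation argument of Maurey and Pisier (Pisier, 1986). On a finite set $I$, write $W(s)=w_s\cdot\zeta$, with $\zeta$ a standard Gaussian vector. The function

$$V(\zeta)=\lambda^{-1}\log\sum_{s\in I}\exp\big(-\lambda(M(s)+w_s\cdot\zeta)\big)$$

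is convex, so the Hilbert–Schmidt norm of its Hessian is at most the trace. The vector $\zeta_\theta=\zeta\cos\theta+\zeta'\sin\theta$ and its derivative in $\theta$ are independent standard Gaussian vectors. Hence

$$\mathbf E|\nabla V(\zeta_\theta)-\nabla V(\zeta)|\le\theta\,\mathbf E|\nabla^2V(\zeta)\zeta'|\le\theta\,\mathbf E\operatorname{tr}\nabla^2V(\zeta)=\theta\,\mathbf E\,\zeta\cdot\nabla V(\zeta).$$

As $\lambda\to\infty$, we have $\nabla V\to-w_T$. Thus $\mathbf E\rho(T(\theta),T)\le-\theta\,\mathbf EW(T)$. By (2.3), (A.1) and (A.2),

$$\mathbf E\Delta^{1/2}\le C\theta.\tag{A.3}$$

Next, $-W(T)\ge(-M(e)-W(e))_+$, so $-\mathbf EW(T)\ge c$. Since $T(\pi/2)$ is independent of $W$, (A.1) and Hölder's inequality give

$$c\le\mathbf E\big[W(T(\pi/2))-W(T)\big]\le C\big(\mathbf E|T(\pi/2)-T|\big)^{1/4}.$$

Suppose that $\theta=\pi/(2k)$ for an integer $k$. Splitting the quarter turn into $k$ equal steps, as in Kindler and O'Donnell (2012), we get $k\,\mathbf E\Delta\ge\mathbf E|T(\pi/2)-T|\ge c$. By Hölder's inequality and (A.3),

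$$\mathbf E\Delta^2\ge\frac{(\mathbf E\Delta)^3}{(\mathbf E\Delta^{1/2})^2}\ge c\,\theta .$$

The Hermite expansion of $T$ shows that $\mathbf E\Delta^2$ increases with $\theta$ on $[0,\pi/2]$. This covers the remaining angles. □

**Proof of Lemma 2.2.** Put $\beta=e^{-\tau}\ge\frac12$ and $U=\beta M+W$, so that $T_\tau$ minimizes $U$. Let $J(s)=|\int_0^s\mu^2|$. The sets $I_j=\{J\le j\}$ are compact intervals.

Call $s$ a *record* if $U(s)\le U(t)$ for all $t$ between $0$ and $s$. A fixed $s\ne0$ is almost surely not a record, so we may ignore the endpoints of $\{M<\infty\}$. At a record $s>0$,

$$\int_0^s\mu\,dU=\mu(0+)U(s)+\int_{(0,s)}\big(U(s)-U(t)\big)\,d\mu(t)\le0 .$$

The left side equals $\beta J(s)+B(J(s))$ for a Brownian motion $B$. Apply the maximal inequality to the martingale $\exp(-\beta B(t)-\beta^2t/2)$, and argue in the same way for $s<0$. This gives

$$\mathbf P(\text{some record lies outside }I_j)\le2e^{-\beta^2j/2}\le2e^{-j/8}.$$

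The minimizer $T^{[j]}$ of $U$ over $I_j$ is a record. Put $\chi_1=1_A(T^{[1]})$ and $\chi_j=1_A(T^{[j]})-1_A(T^{[j-1]})$ for $j\ge 2$. Then

$$\phi=\sum_j\mathbf E\chi_j,\qquad\mathbf E\chi_j^2\le2e^{-(j-1)/8}.$$

Now $\chi_j$ is a fixed function of $U$ restricted to $I_j$, and $\int_{I_j}\mu^2\le2j$. Differentiating the Gaussian likelihood ratio and using Cauchy–Schwarz, we find

$$|\partial_\beta^k\,\mathbf E\chi_j|\le\sqrt{k!}\,(2j)^{k/2}(\mathbf E\chi_j^2)^{1/2}.$$

These bounds are summable in $j$. The first three derivatives of $\phi$ are therefore bounded by an absolute constant. The claim follows from Taylor's formula with a step of order $(\sup\phi)^{1/3}$. □

**Localization.** In Sections 2 and 3 we may replace $X$ by $G(X)$, which is uniform. Let $H$ be the regression function on this scale, extended by $-\infty$ to the left of $(0,1)$ and by $+\infty$ to the right.

Take a point $u$ and a level $y$ such that $H\le y$ to the left of $u$ and $H\ge y$ to the right. For a length $h$, put

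$$N=nh,\qquad\sigma^2=v(y),\qquad\mu_n(s)=\sqrt N\,\big(H(u+hs)-y\big)/\sigma,\qquad M_n(s)=\int_0^s\mu_n .$$

For a $q$-subsample, let $w_i=1/q$ if example $i$ is retained, and $w_i=0$ otherwise. The full sample has $q=1$. For $z\in\mathbb R$ and $u+hs\in[0,1]$, define

$$U_{n,z}(s)=\frac1{\sigma\sqrt N}\sum_{i=1}^nw_i\Big(Y_i-y-\frac{z\sigma}{\sqrt N}\Big)\big(1\{X_i<u+hs\}-1\{X_i<u\}\big).$$

Its mean is $M_n(s)-zs$.

**Lemma A.1.** *Consider a sequence of such problems satisfying (3.1), with $y$ bounded, $\sigma^2\ge1/K$ and $N\to\infty$. Suppose that $\mu_n$ converges, at continuity points, to a drift $\mu$ that is finite on some open interval. Take finitely many independent subsamples with rates $q_j\in(0,1]$, and levels $z_j\in(\mu(-\infty),\mu(\infty))$. Then any minimizers of the corresponding processes $U_{n,z_j}$ converge jointly in law to the minimizers of*

$$M(s)-z_js+W(s)+\sqrt{1/q_j-1}\;W_j(s),$$

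*where $W,W_1,W_2,\dots$ are independent Brownian motions.*

*Proof.* Let $\mathcal W_n$ be one of the centered processes, extended as a constant outside its domain. The maximal inequality for VC classes (VW, Theorem 2.14.1) gives $\mathbf E\sup_{|s|\le r}\mathcal W_n(s)^2\le Cr$. For some $\epsilon>0$, eventually $M_n(s)-z_js\ge\epsilon|s|-1/\epsilon$ for all $s$. Summing over dyadic shells shows that the minimizers are tight.

The fourth moment bound gives Lindeberg's condition. By the functional central limit theorem for triangular arrays (VW, Theorem 2.11.1), the centered processes converge jointly along subsequences, locally uniformly, to continuous Gaussian processes.

Where $\mu$ is finite, $H(u+hs)-y\to0$, so $E((Y-y)^2\mid X=u+hs)/\sigma^2\to1$. A weight of subsample $j$ has second moment $1/q_j$, and the product of weights from different subsamples has mean $1$. This identifies the limits on $\{M<\infty\}$.

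Finally, $M_n\to M$ in the interior of $\{M<\infty\}$. By Fatou's lemma, $\liminf M_n(s_n)\ge M(s)$ whenever $s_n\to s$. In an almost sure representation, every limit point of the minimizers therefore minimizes the limit process. That minimizer is unique. □

**Proof of Theorem 2.1.** *The Gaussian inequality.* Let $\mathcal D$ be the set of drifts with $|\mu|\ge1$ outside $[-1,1]$ and $|\mu|\le1$ on at least one of $(-1,0)$ and $(0,1)$. These satisfy (2.4) with $K=1$. Apply Lemma 2.2 to $A=\{|s|>r\}$, use (A.2), and integrate against $2r\,dr$. This gives $|\mathbf ET_\tau^2-\mathbf ET_0^2|\le C\tau$.

Let $e^{-2\tau}=p$. For $j=1,2$, let $T^{(j)}$ minimize $M+W+\sqrt{1/p-1}\,W_j$. Each is distributed as $T_\tau$, and the two noise processes have correlation $p$. Since $\arccos p\ge\sqrt{1-p}$, Lemma 2.1 yields

$$\mathbf E\,T^{(1)}T^{(2)}=\mathbf ET_\tau^2-\tfrac12\mathbf E|T^{(1)}-T^{(2)}|^2\le\mathbf ET_0^2+C(1-p)-c\sqrt{1-p}.\tag{A.4}$$

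As $\mathbf ET_0^2\le C$, there are absolute $p_0$ and $c_0$ such that

$$\mathbf E\,T^{(1)}T^{(2)}<\big(1-c_0\sqrt{1-p}\,\big)\mathbf ET_0^2\qquad(\mu\in\mathcal D,\ p_0\le p<1).\tag{A.5}$$

*The scale.* Localize with $u=G(a_0)$, $y=0$, $\sigma=1$ and

$$h=\sup\{|t|:\ n|t|\,H(u+t)^2\le1\}.\tag{A.6}$$

Monotonicity gives $\mu_n\in\mathcal D$. Since $|H|\le1$ on $(0,1)$, we have $N\ge\frac12$.

The number of training errors of $h_a$ is $\sum_{X_i<a}Y_i$ plus a constant. So, in the coordinate $s$, the empirical thresholds $\hat T_n$ of the sample and $T_n^*$ of a subsample minimize the respective processes $U_{n,0}$.

The summands are bounded, so $\mathbf E\sup_{|s|\le r}|\mathcal W_n(s)|^k\le C_{k,p}\,r^{k/2}$ for all $k$ and $r\ge1$ (VW, Theorem 2.14.5). Also $M_n(s)\ge|s|-1$. Hence all moments of $\hat T_n$ and $T_n^*$ are bounded, uniformly in $n$ and in the distribution.

*Averaging ranks.* Let

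$$\kappa(s)=N^{-1}\sum_i\big(1\{X_i<u+hs\}-1\{X_i<u\}\big).$$

By (2.1), the rescaled estimator $\tilde T_n$ satisfies $|\kappa(\tilde T_n)-\mathbf E^*\kappa(T_n^*)|\le1/N$.

Let $\Lambda$ be the supremum of $(1+|\kappa(s)|)/(1+|s|)$ and of its reciprocal, over $u+hs\in[0,1]$. Binomial tail bounds on dyadic blocks show that all moments of $\Lambda$ are uniformly bounded. Since $1+|\tilde T_n|\le C\Lambda^2(1+\mathbf E^*|T^*_n|)$, the same holds for $\tilde T_n$. In particular,

$$R_n(\hat a_n)\le Ch^2,\qquad R_n(\tilde a_n)\le C_p'h^2.\tag{A.7}$$

If $N\to\infty$, then $\sup_s|\kappa(s)-s|/(1+|s|)\to0$ in probability. It follows that $\tilde T_n-\mathbf E^*T_n^*\to0$ in probability, and therefore in $L_2$.

*Compactness.* Fix $p\in[p_0,1)$. Suppose that (2.2), without its remainder, fails along a sequence with $N\to\infty$. By Helly's theorem we may assume that $\mu_n\to\mu\in\mathcal D$.

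The second moment of $\mathbf E^*T_n^*$ is the mean of the product of the thresholds from two independent subsamples. Lemma A.1 and the moment bounds give

$$R_n(\hat a_n)/h^2\to\mathbf ET_0^2,\qquad R_n(\tilde a_n)/h^2\to\mathbf E\,T^{(1)}T^{(2)} .$$

This contradicts (A.5). So (2.2) holds without remainder once $N\ge N_0(p)$. For $N<N_0(p)$ it follows from (A.7). □

**Proof of Corollary 2.1.** Part (i) follows from (2.2) with $p=p_0$.

For (ii), localize with $h=(nf_0^2/g^2)^{-1/3}$. This is asymptotically a constant multiple of (A.6), and $\mu_n(s)\to2s$. An average over $k$ independent subsamples is within $Ck^{-1/2}$ of $\mathbf E^*T_n^*$ in $L_2$, and the same holds in the limit problem. Hence Lemma A.1 gives $\tilde T_n\to Z_p$ in law. Differentiability of $G$ at $a_0$ transfers this to the original scale.

With $e^{-2\tau}=p$, we have $Z_p=Q_\tau T_\tau$. By Brownian scaling, $T_\tau$ is distributed as $p^{-1/3}Z$, which has mean zero. Thus $\mathbf EZ_p^2\le p\cdot p^{-2/3}\mathbf EZ^2$. □

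**Proof of Theorem 2.2.** Use the localization of the previous proof, and let $r_0\ge2$. Define a second nondecreasing regression function by

$$H_1=\min(H,-N^{-1/2})\ \text{ to the left of }u+(r+r_0)h,\qquad H_1=H\ \text{ elsewhere}.$$

Its Bayes threshold is $u+(r+r_0)h$. For large $n$ we have $|H_1|\ge N^{-1/2}$ everywhere, so its scale (A.6) is at most $h$.

By (A.7), the risk of $\check a_n$ under $H_1$ is at most $CKh^2$. Choose $r_0$ to be a large multiple of $\sqrt K$. Then, by Chebyshev's inequality, the event $\{G(\check a_n)>u+(r+1)h\}$ has probability at least $\frac12$ under $H_1$.

The log likelihood ratio of the two samples is a sum of independent, uniformly small terms. Under $H$ it is asymptotically $\mathcal N(-D^2/2,D^2)$, where

$$D^2=\int_{-1/2}^{r+r_0}(2s+1)^2ds=\tfrac43\big(r+r_0+\tfrac12\big)^3 .$$

By the Neyman–Pearson lemma, the event has probability at least $1-\Phi(D)-o(1)$ under $H$. For large $n$ it implies the event in the theorem. □

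**Proof of Lemma 3.1.** Put

$$m_-(z)=\inf_{s\le0}[U(s)-zs],\qquad m_+(z)=\inf_{s\ge0}[U(s)-zs],\qquad \mathcal J=(\mu(-\infty),\mu(\infty)).$$

On $\mathcal J$ both infima are finite and are attained away from $0$. The difference $m_--m_+$ is therefore continuous and strictly increasing there. It runs from $-\infty$ to $\infty$; at a finite endpoint of $\mathcal J$ this uses that $W$ is unbounded below on each half-line. By its definition, $S_\tau$ is the root of this difference. Thus $S_\tau\in\mathcal J$, and for $z\in\mathcal J$,

$$S_\tau>z\iff\arg\min_s\,[U(s)-zs]<0\quad\text{almost surely}.\tag{A.8}$$

(a) Let a bar denote the difference quotient over $(a,b)$. The variable $\Xi'=\sup\{|\bar W|:a<0<b,\ b-a\ge1\}$ has Gaussian tails. The choices $b=1$ and $a=-1$ give $|S_\tau|\le1+2\Xi'$.

If $b-a<1$, then $|\bar M|\le1$. So in all cases $|\bar W|\le|\bar M+\bar W|+1+\Xi'$. The two maps $t\mapsto t\pm(e^\tau-1)(|t|+1+\Xi')$ are continuous and increasing, so they commute with the infimum and the supremum. Hence

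$$|S_\tau-S_0|\le(e^\tau-1)(|S_0|+1+\Xi').$$

(b) For $z\in\mathcal J$, move the origin to a point where $\mu-z$ changes sign. By (A.8), Lemma 2.2 then applies to $\mathbf P(S_\tau>z)$ and to $\mathbf P(S_\tau<z)$. For $z\notin\mathcal J$ these probabilities do not depend on $\tau$. Now integrate against $2|z|\,dz$, using the Gaussian tails from (a).

(c) We exhibit a kink in one Gaussian coordinate. By reflection, assume that $\mu\ge1$ on $(1,\infty)$. Put $V(s)=M(s)+W(s)-s/2$ and $\delta=1/100$. Let $\pi$ be the piecewise linear function through

$$(-1,10),\ (-\tfrac34,-1),\ (-\tfrac12,0),\ (-\tfrac14,-1),\ (0,0),\ (\tfrac14,-1),\ (1,10).$$

Let $\psi$ be the tent on $[-1,-\frac12]$ with $\psi(-\frac34)=1$. Define

$$\zeta=\tfrac12(V-\pi)(-1)+\tfrac12(V-\pi)(-\tfrac12)-(V-\pi)(-\tfrac34),\qquad V_0=V+\zeta\psi .$$

Then $\zeta$ is Gaussian, with variance $\frac18$ and bounded mean, and it is independent of $V_0$. Let $\mathcal A$ be the event that $|V_0-\pi|\le\delta$ on $[-1,1]$ and

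$$V_0(\pm s)-V_0(\pm1)\ge(s-1)/4-1\quad\text{for all }s\ge1 .$$

The first requirement holds if $|V-\pi|\le\delta/3$ on $[-1,1]$. By the Cameron–Martin formula this has probability at least $c$, since $|\mu|\le1$ there. The second requirement is independent of the first. It also has probability at least $c$, because outside $[-1,1]$ the outward drift of $V$ is at least $\frac12$. So $\mathbf P(\mathcal A)\ge c$.

Fix $V_0$ in $\mathcal A$, and let $|\zeta|\le\frac18$ and $|z|\le\frac14$. The function $V_0(s)-\zeta\psi(s)-zs$ is positive outside $[-1,1]$. Let $m_1,m_2,m_3$ be its minima over $[-1,-\frac12]$, $[-\frac12,0]$ and $[0,1]$. Within $\delta$, they equal

$$-1-\zeta+\tfrac34z,\qquad-1+\tfrac14z,\qquad-1-\tfrac14z .$$

Both $m_1-m_3$ and $m_2-m_3$ are strictly increasing and 2-Lipschitz in $z$. Their roots $z_1(\zeta)$ and $z_2$ satisfy $|z_1(\zeta)-\zeta|\le2\delta$ and $|z_2|\le4\delta$. The root $z_2$ does not depend on $\zeta$, and

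$$S_0=\tfrac12+\max(z_1(\zeta),z_2).$$

The minimum $m_1$ is attained where $\psi\ge\frac12$. So $z_1$ is continuous and increases at rate at least $\frac14$. It crosses $z_2$ at a point $\zeta_0$ with $|\zeta_0|\le6\delta$.

Write $S_0=f(\zeta)$ and $\eta=\sqrt\tau\le1/25$. We have shown that

$$f(\zeta+\eta)-2f(\zeta)+f(\zeta-\eta)\ge\eta/8\qquad\text{for }\zeta_0-\eta/2\le\zeta\le\zeta_0.\tag{A.9}$$

Let $Q'_\tau$ be the Ornstein–Uhlenbeck operator in $\zeta$ alone, and for the moment take norms under the law of $\zeta$. Split the Hermite expansion of $f$ at degree $1/\tau$, into a low part $f_1$ and a high part $f_2$. Since $1-e^{-k\tau}\ge\frac12\min(k\tau,1)$,

$$\tau\|f_1''\|+\|f_2\|\le C\|f-Q_\tau'f\|.$$

The density of $\zeta$ is bounded below on $[-1,1]$. So the $L_2[-\frac18,\frac18]$ norm of the second difference in (A.9) is at most $C(\eta^2\|f_1''\|+\|f_2\|)$. It follows that $\|f-Q'_\tau f\|^2\ge c\eta^3$.

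Now integrate over $V_0\in\mathcal A$. Replacing $Q'_\tau$ by $Q_\tau$ can only increase the norm, because the total Hermite degree is at least the degree in $\zeta$. □

**Proof of Theorem 3.1.** *The Gaussian inequality.* Let $e^{-2\tau}=p$, and put

$$\tilde S=2Q_\tau S_\tau-Q_{2\tau}S_{2\tau},\qquad\mathcal E=I-Q_\tau,\qquad A=I-\mathcal E^2,\qquad D_j=S_{j\tau}-S_0 .$$

Then $\tilde S=AS_0+2Q_\tau D_1-Q_{2\tau}D_2$. The operator $\mathcal E$ is self-adjoint, with spectrum in $[0,1]$. Therefore

$$\|AS_0\|^2\le\|S_0\|^2-\|\mathcal ES_0\|^2,\qquad\|Q_{j\tau}AS_0-S_0\|\le3\|\mathcal ES_0\|\quad(j=1,2).$$

Since $\|D_j\|\le C\tau$ by Lemma 3.1(a),

$$\|\tilde S\|^2\le\|S_0\|^2-\|\mathcal ES_0\|^2+C\tau\|\mathcal ES_0\|+2\,\mathbf E\,S_0(2D_1-D_2)+C\tau^2 .$$

Now $2\,\mathbf ES_0D_j=\|S_{j\tau}\|^2-\|S_0\|^2-\|D_j\|^2$. So, by Lemma 3.1(b), the expectation in the display is $O(\tau^2)$. With Lemma 3.1(c) we obtain

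$$\|\tilde S\|^2\le\|S_0\|^2-\tfrac12\|\mathcal ES_0\|^2+C\tau^2\le\|S_0\|^2-c\tau^{3/2}$$

for $\tau$ below an absolute constant. As $\|S_0\|\le C$, there are absolute $p_1$ and $c_1$ such that

$$\|\tilde S\|^2<\big(1-c_1(1-p)^{3/2}\big)\|S_0\|^2\qquad(\mu\in\mathcal D',\ p_1\le p<1).\tag{A.10}$$

*The scale.* Localize with $u=G(x)$, $y=H_0(x)$ and

$$h=\sup\{t>0:\ nt\,(H(u\pm t)-y)^2\le\sigma^2\text{ for both signs}\}.$$

Then $\mu_n\in\mathcal D'$. At an $m$-flat point, $N\ge\min(m,m^2/K)$. If no $m$ worked, (3.3) would fail along a sequence with $N\to\infty$. By Helly's theorem we may assume that $\mu_n\to\mu\in\mathcal D'$.

*Convergence.* For a $q$-subsample, put $S_n^*=\sqrt N(\hat H^*_{n,q}(x)-y)/\sigma$. The isotonic fit is the slope of the convex minorant of the cumulative sums (Robertson, Wright and Dykstra, 1988). So a minimizer of $U_{n,z}$ to the left of $0$ implies $S_n^*\ge z$, and a minimizer to the right of $0$ implies $S_n^*\le z$. Here we choose minimizers among the retained instances and the right endpoint. We also disregard the event, of probability at most $e^{-qN}$, that no retained instance precedes $u$.

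By Lemma A.1 and (A.8), the variables $S^*_n$ from finitely many independent subsamples converge jointly in law. Their limits are the inf-sup slopes of the processes $M+W+\sqrt{1/q_j-1}\,W_j$. Levels $z\in\mathcal J$ suffice for this, since the limits lie in $\mathcal J$.

*Uniform integrability.* Let $k_-$ and $k_+$ count the retained instances in $(u-h,u)$ and $(u,u+h)$. They are binomial with mean $qN$, and $|H-y|\le\sigma/\sqrt N$ on both intervals.

Condition on the instances and on the subsample. By Doob's inequality on dyadic blocks, the largest absolute average of at least $k$ consecutive errors, starting from a given index, has fourth moment at most $C/k^2$. Apply the min-max formula for the fit, with one endpoint fixed at the outermost instance in $(u-h,u+h)$. This bounds the conditional fourth moment of $S^*_n$ by

$$C+\frac{CN^2}{(1+\min(k_-,k_+))^2}.$$

The bound remains valid when $k_-k_+=0$, because $H$ is bounded on $(0,1)$. Its expectation is bounded.

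*Conclusion.* Take four independent subsamples with rates $p,p^2,p,p^2$, and let $S^*_{n,1},\dots,S^*_{n,4}$ be the corresponding variables. The left side of (3.3), multiplied by $N/\sigma^2$, equals

$$\mathbf E(2S^*_{n,1}-S^*_{n,2})(2S^*_{n,3}-S^*_{n,4}),$$

which tends to $\|\tilde S\|^2$. The normalized risk of $\hat H_n(x)$ tends to $\|S_0\|^2$. This contradicts (A.10). □

**Proof of Corollary 3.1.** A point $u\in(m/n,1-m/n)$ fails to be $m$-flat only if $H(u+m/n)-H(u-m/n)>1/m$. The integral of this difference is at most $Cm/n$. So the points that are not $m$-flat have probability at most $Cm^2/n$. At these points the mean squared error is bounded, by the maximal inequality just used. At all other points we apply (3.3). □

**Proof of Theorem 4.1.** *The Gaussian inequality.* Let $W$ satisfy (2.3). Let $M$ satisfy $M(0)=0$, $M(s)\ge|s|^2/K$ and

$$|M(s)-M(t)|\le K(|s|+|t|)|s-t|.\tag{A.11}$$

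Then (2.4) holds. Let $\varphi$ be either $|s|^2$ or $M(s)$. We claim that

$$|\mathbf E\varphi(T_\tau)-\mathbf E\varphi(T_0)|\le C\tau.\tag{A.12}$$

On a finite set $I\ni0$, let $\langle\cdot\rangle$ denote the average over independent points $s,t$ drawn with probabilities proportional to $\exp(-\lambda(\beta M+W))$. Put $\nu(s)=\mathbf EW(s)^2$. By (A.11), (2.3) and symmetry in $s$ and $t$,

$$|\partial_\beta\mathbf E\langle\varphi\rangle|=\tfrac\lambda2\big|\mathbf E\big\langle(\varphi(s)-\varphi(t))(M(s)-M(t))\big\rangle\big|\le C\lambda\,\mathbf E\big\langle\nu(s)^3\rho(s,t)^2\big\rangle .$$

Gaussian integration by parts gives

$$-\mathbf E\langle\nu(s)^3W(s)\rangle=\tfrac\lambda2\,\mathbf E\big\langle\nu(s)^3\big(\rho(s,t)^2+\nu(s)-\nu(t)\big)\big\rangle\ge\tfrac\lambda2\,\mathbf E\big\langle\nu(s)^3\rho(s,t)^2\big\rangle .$$

The inequality holds because $\nu^3$ and $\nu$ are positively correlated under any distribution. Hence $|\partial_\beta\mathbf E\langle\varphi\rangle|\le C\,\mathbf E\langle\nu^3|W|\rangle$. Integrate over $\beta\in[e^{-\tau},1]$ and let $\lambda\to\infty$. Then (A.1) and (A.2) give (A.12).

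Define $T^{(1)}$ and $T^{(2)}$ as in (A.4), with $W_1$ and $W_2$ independent copies of $W$. By (A.12) and Lemma 2.1, there are $p_2$ and $c_2$ such that, for $p_2\le p<1$,

$$\mathbf E\varphi(T^{(1)})-\frac1{2K}\mathbf E|T^{(1)}-T^{(2)}|^2<\big(1-c_2\sqrt{1-p}\,\big)\mathbf E\varphi(T_0).\tag{A.13}$$

*Convergence.* Suppose that (4.3) or (4.4) fails along a sequence in $\mathcal P_K$ with $n\to\infty$. Write $a=a_0+n^{-1/3}s$. Multiply the weighted empirical mean of $\ell_a-\ell_{a_0}$ by $n^{2/3}$, and write the result as $M_n+\mathcal W_n$, with $\mathcal W_n$ centered.

By (4.1), (4.2) and the Arzelà–Ascoli theorem, the means and covariances converge locally uniformly along a subsequence. The limits $M$ and $W$ satisfy the assumptions above. By VW, Theorem 2.11.1, the processes of the sample and of two independent subsamples converge jointly to $M+W$ and $M+W+\sqrt{1/p-1}\,W_j$, $j=1,2$.

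The envelope bound in (4.2) gives $\mathbf E\sup_{|s|\le r}\mathcal W_n(s)^2\le Cr$. Since $M_n(s)\ge|s|^2/K$, summing over dyadic shells shows that each rescaled minimizer exceeds $r$ in norm with probability at most $Cr^{-3}$. So the minimizers converge jointly, and their squares are uniformly integrable.

*Averaging.* Let $\varphi_n$ be $|s|^2$ or $M_n$. If $\varphi_n(s)-|s|^2/K$ is convex, Jensen's inequality gives

$$\mathbf E\varphi_n(\mathbf E^*T^*_n)\le\mathbf E\varphi_n(T^*_{n,1})-\frac1{2K}\mathbf E|T^*_{n,1}-T^*_{n,2}|^2 ,$$

where $T^*_{n,1}$ and $T^*_{n,2}$ come from independent subsamples. For $\varphi_n=|s|^2$ this applies directly, as $K\ge1$.

For $\varphi_n=M_n$, first replace by $a_0$ any subsample estimate outside the ball of convexity. Such estimates have probability $O(1/n)$, and $L$ is Lipschitz. Both sides therefore change by $o(1)$.

Passing to the limit now contradicts (A.13). □

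## REFERENCES

Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.* **47**, 720–757.

Breiman, L. (1996). Bagging predictors. *Machine Learning* **24**, 123–140.

Brunk, H.D. (1970). Estimation of isotonic regression. *Nonparametric Techniques in Statistical Inference* (M.L. Puri, ed.). Cambridge Univ. Press, pp. 177–197.

Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.* **30**, 927–961.

Cator, E. (2011). Adaptivity and optimality of the monotone least-squares estimator. *Bernoulli* **17**, 714–735.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42**, 2340–2381.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* **81**, 79–109.

Horowitz, J.L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* **60**, 505–531.

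Ibragimov, I.A. and Has'minskii, R.Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer, New York.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**, 191–219.

Kindler, G. and O'Donnell, R. (2012). Gaussian noise sensitivity and Fourier tails. *Proc. 27th IEEE Conference on Computational Complexity*, pp. 137–147.

Kur, G., Putterman, E. and Rakhlin, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.

Merkl, F. and Mohammadi, L. (2007). Optimal third root asymptotic bounds in the statistical estimation of thresholds. *Ann. Statist.* **35**, 2193–2218.

Mohammadi, L. and van de Geer, S. (2003). On threshold-based classification rules. *Mathematical Statistics and Applications: Festschrift for Constance van Eeden.* IMS Lecture Notes Monogr. Ser., vol. 42, pp. 261–280.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Probability and Analysis.* Lecture Notes in Math., vol. 1206, Springer, Berlin, pp. 167–241.

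Robertson, T., Wright, F.T. and Dykstra, R.L. (1988). *Order Restricted Statistical Inference.* Wiley, New York.

Rubin, H. and Song, K.-S. (1995). Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise. *Ann. Statist.* **23**, 732–739.

Sacks, J. (1963). Generalized Bayes solutions in estimation problems. *Ann. Math. Statist.* **34**, 751–768.

Shao, P.Y.-S. and Strawderman, W.E. (1996). Improving on the MLE of a positive normal mean. *Statist. Sinica* **6**, 259–274.

Tukey, J.W. (1977). *Exploratory Data Analysis.* Addison-Wesley, Reading, MA.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
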